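# Barely Bent: On the Order of the Straightness Transition in Two-Step Rectified Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step rectified flow is known to be exactly straight for smooth, strongly log-concave targets with condition number below $e^{4\pi}$, and for isotropic Gaussian mixtures with squared mean separation below $16\pi\sigma^2$. Both thresholds are sharp in dimension $d\ge3$. We determine how much straightness can be lost at distance $\varepsilon$ above them. The best previous estimate is an upper bound of order $\sqrt\varepsilon$ in the log-concave case.

We prove that the worst-case straightness defect is $\exp(-\Theta(\varepsilon^{-1}))$ for log-concave targets in every fixed dimension $d\ge3$. For Gaussian mixtures it is $\exp(-\Theta(\varepsilon^{-8/3}))$, uniformly over $d\ge3$. Thus both transitions have infinite order, with different exponents. The obstruction is statistical: near the threshold, two chords can cross only if the denoising posterior carries Fisher information of order $1/\varepsilon$ about the time variable. We also show that the smallest non-straight mixture has $\Theta(\varepsilon^{-1/2})$ components, and $\exp(\Theta(1/\varepsilon))$ components if the weights are equal.

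**Keywords:** rectified flows; flow matching; phase transitions; van Trees inequality.

## 1 Introduction

Rectified flow (RF), or flow matching [Liu et al., 2023; Lipman et al., 2023], generates samples by moving Gaussian noise along an ordinary differential equation (ODE). When the trajectories are straight, one Euler step integrates this ODE exactly. In practice, retraining once on the model's own noise–sample pairs already gives nearly straight trajectories [Lee et al., 2024]. Pham, Roy, Rinaldo and Sarkar [2026] recently found sharp thresholds up to which this straightening is exact. In this paper we determine how straightness is lost just beyond those thresholds.

**Rectified flows.** Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p_1$ be independent, and put $X_t=(1-t)X_0+tX_1$. The first RF solves
$$\frac{d}{dt}Z_t(x)=v_t(Z_t(x)),\qquad Z_0(x)=x,\qquad v_t(z)=\mathbb E[X_1-X_0\mid X_t=z].$$
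Its endpoint map $T=Z_1$ sends the Gaussian to $p_1$. Two-step RF (2-RF) repeats the construction with the pair $(X_0,T(X_0))$. The minimal training loss $S(p_1)$ of this second round is the *straightness defect*, and 2-RF is straight exactly when $S(p_1)=0$.

Pham et al. [2026] prove that $S(p_1)=0$ for log-concave targets with condition number $L/m<e^{4\pi}$, and for Gaussian mixture models (GMMs) whose means have diameter $D_{\max}$ with $D_{\max}^2<16\pi\sigma^2$. Beyond either threshold they construct targets with $S(p_1)>0$, but they give no lower bound on its size. Write
$$L/m=e^{4\pi(1+\varepsilon)}\qquad\text{or}\qquad D_{\max}^2=16\pi(1+\varepsilon)\sigma^2 .$$
We consider two questions.

(i) How large can the defect be as $\varepsilon\downarrow0$? Is the answer the same for the two classes?

(ii) How many components must a mixture have before it can be non-straight at all?

A natural guess for (i) is a power of $\varepsilon$ common to both classes. The two thresholds come from the same linear ODE, whose eigenvalues split at rate $\sqrt\varepsilon$, and the known upper bound has this order. The guess is wrong on both counts. Our contributions are as follows.

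1. We determine the worst-case defect up to the constant in the exponent. After normalizing the scale of the target,
$$\sup_{\text{log-concave}}S=\exp\big(-\Theta(\varepsilon^{-1})\big),\qquad \sup_{\text{GMM}}S=\exp\big(-\Theta(\varepsilon^{-8/3})\big).$$
The first estimate is uniform over $3\le d\le c/\varepsilon$ (Theorems 3.2 and 4.1). The second is uniform over all $d\ge3$ (Theorems 3.3 and 4.2).

2. We show that the smallest non-straight mixture has $\Theta(\varepsilon^{-1/2})$ components. For equal weights, as in a kernel density estimate, the number is $\exp(\Theta(1/\varepsilon))$ (Theorem 5.1).

3. On the technical side, we give a necessary condition for two chords to cross, in terms of the Fisher information of the posterior along the flow (Theorem 3.1). Bounds on the eigenvalues of the velocity Jacobian alone cannot detect this constraint.

**Notation.** We write $\gamma$ for the standard Gaussian measure, $X$ for a sample from $\gamma$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants. All results are stated for $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant.

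## 2 Background and Preliminaries

### 2.1 Straightness defect and crossing chords

Let $H_t(x)=(1-t)x+tT(x)$ be the chord map.

**Definition 1.** The straightness defect of $p_1$ is
$$S(p_1)=\int_0^1\mathbb E\,\big|T(X)-X-\mathbb E[T(X)-X\mid H_t(X)]\big|^2\,dt .$$
Distinct points $x,x'$ form a *crossing pair* if $H_t(x)=H_t(x')$ for some $t\in(0,1)$. The *crossing set* $\mathcal X$ consists of all points that belong to a crossing pair.

The set $\mathcal X$ is $\sigma$-compact when $T$ is continuous. Since $T(X)-X=(H_t(X)-X)/t$, the substitution $s=(1-t)/t$ gives
$$S(p_1)=\int_0^\infty\mathbb E\,\big|X-\mathbb E[X\mid sX+T(X)]\big|^2\,ds.\tag{2.1}$$
Suppose a Borel set $G$ contains no crossing pair. We may predict the displacement by inverting $H_t$ on $H_t(G)$, and predict zero elsewhere. This gives
$$S(p_1)\le\mathbb E\Big[\big(|T(X)-X|+\sup_G|T-\mathrm{id}|\big)^2\,\mathbf 1_{X\notin G}\Big].\tag{2.2}$$

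Translating $p_1$ adds a constant to $T$ and changes neither $S$ nor $\mathcal X$. Dilating $p_1$ by $\lambda$ multiplies $T$ by $\lambda$, and hence multiplies $S$ by $\lambda$, by (2.1). We therefore fix the scale and work with two classes.

- $\mathcal L_d(\varepsilon)$ consists of densities proportional to $e^{-V}$, where $V\in C^3(\mathbb R^d)$, $mI\preceq\nabla^2V\preceq LI$, and $L=1/m=e^{2\pi(1+\varepsilon)}$.
- $\mathcal G_d(\varepsilon)$ consists of mixtures $\nu*\mathcal N(0,I_d)$, where $\nu$ has finite support of diameter at most $2R$, and $R^2=4\pi(1+\varepsilon)$.

### 2.2 A common form for the two classes

In the log-concave case put $\nu=p_1$. In both cases define the posterior
$$\nu_{r,h}(dy)\propto\exp\big(r\langle h,y\rangle-r^2|y|^2/2\big)\,\nu(dy),$$
with mean $b(r,h)$ and covariance $\Sigma(r,h)$. Let $h_r(x)$ solve
$$\partial_rh_r(x)=b(r,h_r(x)),\qquad h_0(x)=x.\tag{2.3}$$
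As in Pham et al. [2026], this is the RF ODE in other coordinates. For log-concave targets, $Z_t=(1-t)h_r$ with $r=t/(1-t)$, so $T=\lim_{r\to\infty}h_r/r$. For mixtures, $Z_t=\sigma_th_r$ with $\sigma_t^2=t^2+(1-t)^2$ and $r=t/\sigma_t$, so $T=h_1$.

We now introduce a new time $\phi$, which increases from $0$ to $\pi$, a normalized covariance $B$, and a matrix-valued statistic $A$.

| | log-concave | GMM |
|---|---|---|
| $\phi(r)$ | $\dfrac1{4(1+\varepsilon)}\log\dfrac{L(m+r^2)}{m(L+r^2)}$ | $\pi r^2$ |
| $B(r,h)$ is defined by | $\Sigma=\dfrac{B}{m+r^2}+\dfrac{I-B}{L+r^2}$ | $\Sigma=R^2B$ |
| $A(y,y')$ | $\dfrac{LI-\nabla^2V(y)}{L-m}$ | $\dfrac{(y-y')(y-y')^\top}{4R^2}$ |
| scale factor $\ell$ | $L^{-1/2}$ | $1$ |

In both cases $0\preceq A\preceq I$. We write $\mathbb EA$ for the mean of $A(Y,Y')$, where $Y,Y'$ are independent samples from $\nu_{r,h}$. Along a path $r\mapsto h_r$, we regard $B(r,h_r)$ as a function of $\phi$, and a dot denotes $d/d\phi$. Consider the ODE
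$$\dot M=2(1+\varepsilon)B(\phi)M,\qquad M(0)=I.\tag{2.4}$$

**Lemma 2.1.**

(a) We have $0\preceq B\preceq I$. For mixtures, $\mathbb EA=B/2$. For log-concave targets,
$$B\preceq\mathbb EA\preceq(L/m)B,\qquad I-B\preceq(L/m)(I-\mathbb EA).$$

(b) The map $T$ is $C^1$, and $DT(x)=\ell M(\pi)$, where $B$ is taken along $h_r(x)$.

(c) Let $h_r^\xi=(1-\xi)h_r(x)+\xi h_r(x')$ and $\bar B=\int_0^1B(r,h^\xi_r)\,d\xi$. Then $T(x')-T(x)=\ell M(\pi)(x'-x)$, where $M$ solves (2.4) with $\bar B$ in place of $B$.

The proof is in Appendix A.

**Related work.** Lee et al. [2024] argued heuristically that chords of the first RF coupling rarely meet. Bansal et al. [2026] proved straightness under a monotonicity condition on $T$, which Pierret et al. [2026] showed can fail. Chambolle and Hertrich [2026] study limit points of repeated rectification. The map $T$ is also the heat flow map of Kim and Milman [2012], and Mikulincer and Shenfeld [2023] bound its Lipschitz constant for related classes.

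The closest work is Pham et al. [2026]. Their Proposition 5.1 gives
$$S(p_1)\le 2d\sinh\big(\pi\sqrt{2\varepsilon+\varepsilon^2}\big)\qquad\text{on }\mathcal L_d(\varepsilon).$$
We know of no earlier near-threshold estimate for mixtures, and of no quantitative lower bound for either class. We take from that paper the view of a crossing as a half turn, the twisted potential and the double helix that underlie Section 4, and the use of degree to pass from a negative Jacobian to a positive defect.

## 3 Fisher information and approximate straightness

### 3.1 The information cost of a half turn

For a crossing pair, $T(x')-T(x)$ is a negative multiple of $x'-x$. A solution of (2.4) turns at speed at most $1+\varepsilon$, so a half turn in time $\pi$ leaves little room for waste. The next definition measures the waste.

**Definition 2 (Misalignment).** Given orthonormal vectors $e_1,e_2$, put $u(\phi)=e_1\cos\phi+e_2\sin\phi$ and $v=\dot u$. For a matrix function $0\preceq B(\phi)\preceq I$, set
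$$\kappa(\phi)=u^\top(I-B)u+v^\top Bv,\qquad\mathcal E=\int_0^\pi\kappa(\phi)\,d\phi .$$

Along a $C^1$ path $h_r$, the posterior is $\rho_r\propto e^{f_r}\nu$, where $f_r(y)=r\langle h_r,y\rangle-r^2|y|^2/2$. Its Fisher information about $r$ is
$$\mathcal I(r)=\operatorname{Var}_{\rho_r}(\partial_rf_r).$$
Let $J=\{r:\pi/3\le\phi(r)\le2\pi/3\}$. On $J$, both $r$ and $\phi'(r)$ lie in $[c,C]$.

**Theorem 3.1 (Information criterion).** Let $p_1$ belong to $\mathcal L_d(\varepsilon)$ or $\mathcal G_d(\varepsilon)$, and let $(x,x')$ be a crossing pair. There are $\xi\in[0,1]$ and orthonormal $e_1,e_2$ such that, along $h^\xi_r$,
$$\text{(a)}\quad\mathcal E\le C\varepsilon,\qquad\qquad\text{(b)}\quad\int_J\mathcal I(r)\,dr\ge c/\varepsilon .$$

Informally, (a) says that the leading direction of the posterior turns like the hand of a clock. Posterior samples then reveal the time to within $\sqrt\varepsilon$, which requires Fisher information of order $1/\varepsilon$. We prove (b) by the integration by parts behind the van Trees inequality [Gill and Levit, 1995]. The proofs for this section are in Appendix B.

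### 3.2 The defect when generating log-concave distributions

For a log-concave target, the Fisher information on $J$ is at most $C(|x|^2+|x'|^2+d)$. Crossings are therefore pushed into the Gaussian tail.

**Theorem 3.2.** Let $p_1\in\mathcal L_d(\varepsilon)$. Every crossing pair satisfies $|x|^2+|x'|^2+d\ge c/\varepsilon$. Moreover, there is an absolute constant $c_*>0$ such that
$$S(p_1)\le\exp(-c/\varepsilon)\qquad\text{whenever } d\le c_*/\varepsilon .$$

Some dependence on $d$ is unavoidable. The class is closed under products and the defect is additive, so its supremum over all dimensions is infinite.

### 3.3 The defect when generating isotropic GMMs

For mixtures the defect is much smaller, and the dimension plays no role.

**Theorem 3.3.** Let $d\ge1$ and $p_1\in\mathcal G_d(\varepsilon)$. Every $x\in\mathcal X$ satisfies $|x|\ge c\,\varepsilon^{-4/3}$, and
$$S(p_1)\le C\gamma(\mathcal X)\le\exp\big(-c\,\varepsilon^{-8/3}\big).$$

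The exponent arises as follows. The total Fisher information is controlled by the increase of $\langle x,b\rangle$, where $b$ is the posterior mean, so this increase is at least $c/\varepsilon$. On the other hand, a half turn brings the long axis of the posterior back to its original line. Two parallel diameters of a set must coincide, and a stable form of this fact shows that $b$ returns to within $C\varepsilon^{1/3}$ of an early value. Hence $|x|\ge c\,\varepsilon^{-1}\varepsilon^{-1/3}$.

In high dimension this norm bound says nothing about $\gamma(\mathcal X)$. There we use an exponential mixture and a change of measure, in the spirit of self-normalized and PAC-Bayesian inequalities [de la Peña et al., 2004; Catoni, 2007].

## 4 Sharpness of the information criterion

We now construct targets that match both upper bounds. It suffices to take $d=3$. A product with $\mathcal N(0,I_{d-3})$ stays in the same class and has the same defect, because $T$ is the identity on the new coordinates.

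### 4.1 A quantitative criterion for non-straightness

The first tool is a converse to Theorem 3.1(a). It tolerates errors of order $\sqrt\varepsilon$ in the off-diagonal entry of $B$.

**Lemma 4.1.** There is an absolute constant $c_0>0$ with the following property. If $0\preceq B(\phi)\preceq I_2$ is measurable and $\mathcal E\le c_0\varepsilon$, then the matrix $M(\pi)$ from (2.4) has two negative eigenvalues at distance at least $c\sqrt\varepsilon$ from each other.

The second tool is a quantitative form of Proposition 4.1 in Pham et al. [2026].

**Proposition 4.1.** Let $\varrho\ge2$, and let $T:\mathbb R^3\to\mathbb R^3$ be a $C^1$ map such that, for all $x,x'$,
$$|T(x)-x|\le\varrho,\qquad\|DT(x)\|\le\varrho,\qquad\|DT(x)-DT(x')\|\le\varrho|x-x'|^{1/2}.$$
Suppose that $|x_\star|\le\varrho$ and that $DT(x_\star)$ has eigenvalues $-s_2<-s_1<0<s_3$ with $\min(s_2-s_1,s_3)\ge1/\varrho$. Then the defect (2.1) is at least $\exp(-C\varrho^2)$.

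Both results are proved in Appendix C.

### 4.2 Extremal couplings under smooth and strongly log-concave data

**Theorem 4.1.** For every $d\ge3$ there is $p_1\in\mathcal L_d(\varepsilon)$, with $V\in C^\infty$, such that $S(p_1)\ge\exp(-C/\varepsilon)$.

We twist a planar potential around the third axis at rate $\sqrt\varepsilon$. The gluing in Pham et al. [2026] keeps the twisted quadratic intact only in a tube that is exponentially thin in $1/\varepsilon$, which is too costly here. We replace it by a sixth-order correction that absorbs the error created by the twist. See Appendix D.

### 4.3 Extremal couplings under Gaussian mixture models

**Theorem 4.2.** For every $d\ge3$ there is $p_1\in\mathcal G_d(\varepsilon)$, with at most $C\varepsilon^{-1/2}$ components, such that $S(p_1)\ge\exp(-C\varepsilon^{-8/3})$.

The means lie on a double helix of height about $\eta$. A helix that completes the half turn adds about $\eta^2$ to the squared diameter. We instead remove an angle $\eta$ from each end. The diameter then stays exactly $2R$, and the misalignment is only $O(\eta^3)$. This permits $\eta=\Theta(\varepsilon^{1/3})$, as in the upper bound. See Appendix E.

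## 5 Tolerances and the number of components

Call a target $\delta$-approximately straight if $S(p_1)\le\delta$. Our bounds show how the thresholds move when a tolerance is allowed. For fixed $d\ge3$ and $\delta\downarrow0$, the thresholds up to which all normalized targets are $\delta$-approximately straight are
$$\frac Lm=e^{4\pi}+\Theta\Big(\frac1{\log(1/\delta)}\Big),\qquad\frac{D_{\max}^2}{\sigma^2}=16\pi+\Theta\Big(\frac1{\log^{3/8}(1/\delta)}\Big).$$
Theorem 3.1 also answers question (ii).

**Theorem 5.1.** Let $d\ge3$, and consider the mixtures in $\mathcal G_d(\varepsilon)$ for which 2-RF is not straight.

(a) The least number of components of such a mixture is $\Theta(\varepsilon^{-1/2})$.

(b) Every such mixture has a component of weight at most $e^{-c/\varepsilon}$.

(c) Among those with distinct means and equal weights, the least number of components is $\exp(\Theta(1/\varepsilon))$.

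In particular, the exact straightness threshold for $K$ components is $16\pi+\Theta(K^{-2})$ as $K\to\infty$. The proof is in Appendix F.

## 6 Conclusion

The thresholds $e^{4\pi}$ and $16\pi$ mark transitions of infinite order, with exponents $1$ and $8/3$. Just above them, a half turn requires a posterior that keeps accurate time, and only very unlikely noise vectors produce one.

Our results concern the population flow near the thresholds, and we have not optimized the absolute constants. The leading constants in the exponents remain open. So does the log-concave case with $d\gg1/\varepsilon$, where products of our example give $S\ge\lfloor d/3\rfloor e^{-C/\varepsilon}$ and we have no matching upper bound.

## References

- V. Bansal, S. Roy, A. Rinaldo and P. Sarkar (2026). On the convergence and straightness of rectified flow. *AISTATS*. arXiv:2410.14949.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
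- O. Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- A. Chambolle and J. Hertrich (2026). Limit points of reflow with minibatch optimal transport. arXiv:2608.07042.
- S. Chewi and A.-A. Pooladian (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361.
- V. H. de la Peña, M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.
- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Y.-H. Kim and E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- S. Lee, Z. Lin and G. Fanti (2024). Improving the training of rectified flows. *NeurIPS*.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le (2023). Flow matching for generative modeling. *ICLR*.
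- X. Liu, C. Gong and Q. Liu (2023). Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*.
- D. Mikulincer and Y. Shenfeld (2023). On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382.
- T. Pham, S. Roy, A. Rinaldo and P. Sarkar (2026). Setting things straight: on the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090.
- E. Pierret, J. Hertrich, S. Hurault and J. Delon (2026). Tessellations of semi-discrete flow matching. arXiv:2605.07513.

# Appendix

We use the following standard facts. Let $Y$ have density proportional to $e^{-W}$, where $\nabla^2W$ is bounded and $\nabla^2W\succeq\lambda I$ with $\lambda>0$. The Cramér–Rao and Brascamp–Lieb inequalities give
$$(\mathbb E\nabla^2W)^{-1}\preceq\operatorname{Cov}(Y)\preceq\mathbb E[(\nabla^2W)^{-1}],\qquad\operatorname{Var}f(Y)\le\lambda^{-1}\mathbb E|\nabla f(Y)|^2$$
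[Brascamp and Lieb, 1976; Chewi and Pooladian, 2023]. The last bound implies $\mathbb E\langle e,Y-\mathbb EY\rangle^4\le5/\lambda^2$ for unit vectors $e$. Integration by parts gives $\mathbb E\nabla W(Y)=0$ and $\mathbb E|Y-\arg\min W|^2\le d/\lambda$.

For probability measures $\rho,\nu$ and bounded $f$, the Donsker–Varadhan inequality states that $\int f\,d\rho\le\mathrm{KL}(\rho\|\nu)+\log\int e^f\,d\nu$.

## A Proof of Lemma 2.1

(a) For mixtures, $\langle e,Y\rangle$ lies in an interval of length $2R$ for every unit vector $e$. Its variance is therefore at most $R^2$. Also $\mathbb E(Y-Y')(Y-Y')^\top=2\Sigma$, which gives $\mathbb EA=B/2$.

For log-concave targets, put $\alpha=m+r^2$ and $\beta=L+r^2$. The posterior potential has Hessian $\alpha A+\beta(I-A)$. Define
$$g(s)=\frac{\alpha s}{\alpha s+\beta(1-s)},\qquad\text{so that}\qquad\frac1{\alpha s+\beta(1-s)}=\frac{g(s)}\alpha+\frac{1-g(s)}\beta .$$
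The two covariance inequalities become $g(\mathbb EA)\preceq B\preceq\mathbb E\,g(A)$. On $[0,1]$ we have $(m/L)s\le g(s)\le s$ and $1-g(s)\le(L/m)(1-s)$. This proves (a).

(b), (c) We have $D_hb=r\Sigma$. Hence $Dh_r(x)$ solves a linear ODE with coefficient $r\Sigma$, and $h_r(x')-h_r(x)$ solves the same ODE with the coefficient averaged over $\xi$. For mixtures, $r\Sigma=2(1+\varepsilon)\phi'(r)B$, and both claims follow. For log-concave targets,
$$r\Sigma=\frac r{L+r^2}I+2(1+\varepsilon)\phi'(r)B.$$
The scalar term contributes the factor $\sqrt{(L+r^2)/L}$. Divide by $r$ and let $r\to\infty$. The Jacobians converge uniformly in $x$ because $\|B\|\le1$. $\square$

## B Proofs of the results in Section 3

### B.1 Proof of Theorem 3.1

*Step 1: The direction stays near a great circle.* Let $M$ be as in Lemma 2.1(c), and let $n(\phi)$ be the unit vector in the direction of $M(\phi)(x'-x)$. Since the pair crosses, $n(\pi)=-n(0)$. The matrix $N=2\bar B-I$ is a symmetric contraction, and
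$$\dot n=(1+\varepsilon)w,\qquad w=(I-nn^\top)Nn,\qquad|w|\le1 .$$
Extend $n$ by $n(\phi+\pi)=-n(\phi)$. The extension is Lipschitz and has only odd Fourier modes. Let $n_1=a_1\cos\phi+a_2\sin\phi$ be its first harmonic. Since $k^2+1\le\frac54(k^2-1)$ for $k\ge3$, Parseval's identity gives
$$\|n-n_1\|_{H^1(0,\pi)}^2\le\frac54\int_0^\pi\big(|\dot n|^2-1\big)\,d\phi\le C\varepsilon .$$
In particular the middle term is nonnegative, so
$$\int_0^\pi(1-|w|^2)\,d\phi\le2\pi\varepsilon.\tag{B.1}$$
The $H^1$ norm controls the supremum norm, so $|n_1|=1+O(\sqrt\varepsilon)$ everywhere. Evaluating at $0$, $\pi/4$ and $\pi/2$ shows that the Gram matrix of $(a_1,a_2)$ is $I+O(\sqrt\varepsilon)$. Orthonormalizing these vectors gives a unit-speed great circle $g$ with
$$\int_0^\pi\big(|g-n|^2+|\dot g-w|^2\big)\,d\phi\le C\varepsilon.\tag{B.2}$$

*Step 2: Alignment.* Take $u=(g+\dot g)/\sqrt2$, so that $v=(\dot g-g)/\sqrt2$. The function $\kappa$ associated with $\bar B$ is then $\bar\kappa=1-\dot g^\top Ng$. Consider the quadratic form
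$$Q(p,q)=|p|^2+|q|^2-2q^\top Np .$$
It satisfies $0\le Q(p,q)\le2|p|^2+2|q|^2$, and $Q(n,w)=1-|w|^2$. Therefore
$$2\bar\kappa=Q(g,\dot g)\le2(1-|w|^2)+4|g-n|^2+4|\dot g-w|^2 .$$
By (B.1) and (B.2), $\int_0^\pi\bar\kappa\le C\varepsilon$. Since $\kappa$ is affine in $B$, some $\xi$ satisfies (a). We fix this $\xi$.

*Step 3: Information.* Let $Y,Y'$ be independent samples from $\rho_r$, and put $\psi=u^\top A(Y,Y')v$. Since $0\preceq A\preceq I$, we have $\psi^2\le v^\top Av$. Also $\partial_\phi\psi=v^\top Av-u^\top Au$. In both classes Lemma 2.1(a) gives $B/2\preceq\mathbb EA\preceq CB$. Hence
$$\mathbb E\psi^2\le C\kappa,\qquad-\mathbb E\,\partial_\phi\psi\ge\tfrac12-C\kappa .$$
We may differentiate under the expectation, because $\psi$ is bounded and the posteriors have finite support or Gaussian tails. This gives
$$\frac d{d\phi}\mathbb E\psi=\mathbb E\,\partial_\phi\psi+\frac1{\phi'(r)}\operatorname{Cov}\big(\psi,\ \partial_rf_r(Y)+\partial_rf_r(Y')\big).$$
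For $r\in J$, the Cauchy–Schwarz inequality yields
$$\tfrac12\le C\kappa-\frac d{d\phi}\mathbb E\psi+C\sqrt{\kappa\,\mathcal I}.$$
Multiply by $\sin^2(3\phi)$ and integrate over $[\pi/3,2\pi/3]$. Integrate the middle term by parts and use $|\mathbb E\psi|\le C\sqrt\kappa$. By (a),
$$\frac\pi{12}\le C\sqrt\varepsilon+C\Big(\varepsilon\int_J\mathcal I\,dr\Big)^{1/2}.$$
This proves (b). $\square$

### B.2 Proof of Theorem 3.2

Translate so that $V$ is minimized at $0$. Then $|b(r,0)|\le\sqrt{d/(m+r^2)}$, and $b(r,\cdot)$ is $r/(m+r^2)$-Lipschitz. Gronwall's inequality gives
$$|h_r(x)|\le\sqrt{(m+r^2)/m}\,\big(|x|+\tfrac\pi2\sqrt d\big),\qquad|T(x)|\le C(|x|+\sqrt d).$$
For $r\in J$, it follows that $|h_r^\xi|^2$, $|\partial_rh_r^\xi|^2$ and $\mathbb E_{\rho_r}|Y|^2$ are all at most $C(|x|^2+|x'|^2+d)$. The variance inequality gives
$$\mathcal I(r)\le m^{-1}\,\mathbb E_{\rho_r}\big|h_r^\xi+r\,\partial_rh^\xi_r-2rY\big|^2\le C(|x|^2+|x'|^2+d).$$
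By Theorem 3.1(b), every crossing pair satisfies $|x|^2+|x'|^2+d\ge c_1/\varepsilon$ for an absolute constant $c_1>0$.

Put $\varrho^2=c_1/(3\varepsilon)$ and assume $d\le\varrho^2/8$. The centered ball of radius $\varrho$ then contains no crossing pair. By (2.2) and $\mathbb Ee^{|X|^2/4}=2^{d/2}$,
$$S(p_1)\le C\,\mathbb E\big[|X|^2\mathbf 1_{|X|>\varrho}\big]\le C\,2^{d/2}e^{-\varrho^2/8}\le Ce^{-\varrho^2/16}.\qquad\square$$

### B.3 Proof of Theorem 3.3

We first record the stable form of the fact that parallel diameters coincide.

**Lemma B.1.** Let $e$ be a unit vector and $0\le\tau\le1$. Suppose two probability measures are supported in the same finite set of diameter at most $2R$, and both satisfy $\operatorname{Var}\langle e,Y\rangle\ge R^2(1-\tau^2)$. Then their means are within $10R\tau$ of each other.

**Proof.** Let $y^+$ and $y^-$ maximize and minimize $\langle e,\cdot\rangle$ on the set. Put $s(y)=\langle e,\,y-(y^++y^-)/2\rangle/R$, so that $|s|\le s(y^+)\le1$. Under either measure,
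$$\mathbb E(1-s^2)+(\mathbb Es)^2\le\tau^2.$$
Thus the means differ by at most $2R\tau$ along $e$.

Let $\Pi$ be the projection onto $e^\perp$. If $s(y)\ge0$, then $\langle e,y-y^-\rangle\ge2Rs(y)$, and the diameter bound gives $|\Pi(y-y^-)|\le2R\sqrt{1-s(y)^2}$. In particular $|\Pi(y^+-y^-)|\le2R\tau$. If $s(y)<0$, the same estimate holds with $y^+$ in place of $y^-$. Hence $\mathbb E|\Pi(Y-y^+)|\le4R\tau$ under either measure, and the claim follows. $\square$

**Proof of Theorem 3.3.** Center $\nu$, so that $|y|\le2R$ on its support, and put $\eta=\varepsilon^{1/3}$. Let $(x,x')$ be a crossing pair. Take the path from Theorem 3.1, and write $b_r$ for the mean of $\rho_r$.

*Step 1: The mean advances in the direction of $x$.* By (2.3), $|h_r-\mathrm{id}|\le2R$ for $r\le1$. The identity $H_t(x)=H_t(x')$ then gives $|x-x'|\le4R$. Thus $h_r^\xi=x+O(1)$ and $\partial_rh_r^\xi=O(1)$. On the support of $\nu$, both $f_r/r$ and $\partial_rf_r$ therefore equal $\langle x,y\rangle+O(1)$. Consequently,
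$$\frac d{dr}\langle x,b_r\rangle=\operatorname{Cov}_{\rho_r}\big(\langle x,Y\rangle,\partial_rf_r\big)\ge\tfrac12\mathcal I(r)-C,\tag{B.3}$$
$$\frac d{dr}\mathrm{KL}(\rho_r\|\nu)=\operatorname{Cov}_{\rho_r}(f_r,\partial_rf_r)\ge r\big(\tfrac12\mathcal I(r)-C\big).\tag{B.4}$$
The second estimate will be used in Appendix F.

*Step 2: The mean almost returns.* Since $\mathcal E\le C\eta^3$, there are $\phi_0\in[0,\eta]$ and $\phi_1\in[\pi-\eta,\pi]$ at which $\kappa\le C\eta^2$. Let $r_0,r_1$ be the corresponding values of $r$. At both times $u$ is within $\eta$ of $\pm e_1$, so
$$e_1^\top(I-B)e_1\le2\kappa+2\eta^2\le C\eta^2 .$$
Put $\Delta=b_{r_1}-b_{r_0}$. Apply Lemma B.1, and integrate (B.3) over $[r_0,r_1]\supset J$ using Theorem 3.1(b). We obtain
$$|\Delta|\le C\eta,\qquad\langle x,\Delta\rangle\ge c\eta^{-3}.\tag{B.5}$$
In particular $|x|\ge c\eta^{-4}=c\,\varepsilon^{-4/3}$.

*Step 3: An entropy bound.* Let $\Lambda(x)=\log\int e^{\langle x,y\rangle}\nu(dy)$. This function is convex and nonnegative, and $\Lambda(0)=0$. By Step 1, $\mathrm{KL}(\rho_r\|\nu)\le r\langle x,b_r\rangle+C$. By the Donsker–Varadhan inequality, $2r\langle x,b_r\rangle\le\mathrm{KL}(\rho_r\|\nu)+\Lambda(2rx)$. Together these give
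$$\mathrm{KL}(\rho_r\|\nu)\le\Lambda(2x)+C,\qquad0\le r\le1.\tag{B.6}$$
For $p\ge1$, Jensen's inequality gives $\mathbb Ee^{p\Lambda(2X)}\le e^{8p^2R^2}$. Taking $p=\eta^{-4}/(16R^2)$, we find
$$\mathbb P\big(\Lambda(2X)>\eta^{-4}\big)\le\exp(-c\eta^{-8}).\tag{B.7}$$

*Step 4: The measure of the crossing set.* Let $k=\lceil\eta^{-2}\rceil$ and $W=k^{-1}\sum_{i=1}^k(y_i-y_i')$. For $\lambda>0$ define
$$\Phi(x)=\int\exp\big(\lambda\langle x,W\rangle-\lambda^2|W|^2/2\big)\,\nu^{\otimes k}(dy)\,\nu^{\otimes k}(dy').$$
This function does not depend on the choice of crossing pair, and $\mathbb E\Phi(X)=1$.

Suppose that $x\in\mathcal X$ and $\Lambda(2x)\le\eta^{-4}$. Under $\rho_{r_1}^{\otimes k}\otimes\rho_{r_0}^{\otimes k}$, we have $\mathbb EW=\Delta$ and $\mathbb E|W|^2\le|\Delta|^2+8R^2/k\le C\eta^2$. By (B.6), this measure has relative entropy at most $C\eta^{-6}$ with respect to $\nu^{\otimes2k}$. The Donsker–Varadhan inequality and (B.5) give
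$$\log\Phi(x)\ge c\lambda\eta^{-3}-C\lambda^2\eta^2-C\eta^{-6}.$$
Choose $\lambda$ to be a small absolute multiple of $\eta^{-5}$. Then $\log\Phi(x)\ge c\eta^{-8}$. Markov's inequality and (B.7) yield $\gamma(\mathcal X)\le2\exp(-c\eta^{-8})$. Finally, (2.2) with $G=\mathbb R^d\setminus\mathcal X$ gives $S(p_1)\le16R^2\gamma(\mathcal X)$. $\square$

## C Proofs of Lemma 4.1 and Proposition 4.1

**Proof of Lemma 4.1.** Write the polar angle of a nonzero vector solution of (2.4), in the basis $(e_1,e_2)$, as $\phi-\pi/4+\beta(\phi)$. Expanding in the frame $(u,v)$ gives
$$\dot\beta=(1+\varepsilon)\big[(1-\kappa)\cos2\beta+2(u^\top Bv)\sin2\beta\big]-1,\qquad|u^\top Bv|\le\sqrt\kappa .$$

First let $\beta(0)=0$. The equation gives $|\dot\beta-\varepsilon|\le C(\beta^2+\kappa)$. As long as $|\beta|\le5\varepsilon$, we therefore have
$$|\beta(\phi)-\varepsilon\phi|\le C(\varepsilon^2+c_0\varepsilon)\le\varepsilon,$$
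provided $c_0$ and $\varepsilon_0$ are small. By continuity this holds on all of $[0,\pi]$, and so $\beta(\pi)\in[2\varepsilon,5\varepsilon]$.

Next let $\beta(0)=\pi/2$. We have $\dot\beta=-2\sin^2\beta+O(\varepsilon+\sqrt\kappa)$. Without the error term, the solution satisfies $\cot\beta=2\phi$. Gronwall's inequality gives $\beta(\pi)=\operatorname{arccot}(2\pi)+O(\sqrt\varepsilon)$.

Let $(a_{ij})$ be the matrix of $-M(\pi)$ in the basis $(u(-\pi/4),u(\pi/4))$. The two values of $\beta(\pi)$ are the polar angles of its columns. Both columns have length at least one, because $B\succeq0$. Hence all entries are positive, with $a_{21}\ge\varepsilon$ and $a_{12}\ge c$. The determinant is positive by Liouville's formula, and the discriminant is
$$(a_{11}-a_{22})^2+4a_{12}a_{21}\ge c\varepsilon .$$
So $-M(\pi)$ has two positive eigenvalues at distance at least $c\sqrt\varepsilon$. $\square$

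**Proof of Proposition 4.1.** Fix $s$ in the middle third of $(s_1,s_2)$, and put $F=s\,\mathrm{id}+T$. Then $\|DF\|\le2\varrho$ and $\det DF(x_\star)\le-\varrho^{-3}/9$. The least singular value of $DF(x_\star)$ is therefore at least $\varrho^{-5}/36$.

Let $U$ be the ball about $x_\star$ of radius $\tau=(72\varrho^6)^{-2}$, and let $U'$ be the concentric ball of radius $\tau/2$. On $U$ we have $\|DF-DF(x_\star)\|\le\varrho^{-5}/72$. Hence $F$ is injective on $U$, with $\det DF\le-\varrho^{-C}$ there. It follows that $F(U')$ has volume at least $\varrho^{-C}$.

Since $F-(1+s)\mathrm{id}$ is bounded, $F$ is proper and has degree one. By Sard's theorem, almost every $z\in F(U')$ is a regular value, and the signs of $\det DF$ over its preimages sum to one. So, besides its preimage $x\in U'$, such a point has a preimage $x'$ with positive Jacobian. Then $x'\notin U$, which gives $\tau/2\le|x-x'|\le2\varrho$ and $|x|,|x'|\le4\varrho$.

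For any Borel map $g$ we have $|x-g(z)|^2+|x'-g(z)|^2\ge\tau^2/8$. By the area formula,
$$\mathbb E|X-g(F(X))|^2\ge\operatorname{vol}(F(U'))\cdot\frac{\tau^2}8\cdot\frac{(2\pi)^{-3/2}e^{-8\varrho^2}}{(2\varrho)^3}\ge e^{-C\varrho^2}.$$
The admissible values of $s$ fill an interval of length at least $1/(3\varrho)$. The claim follows from (2.1). $\square$

## D Proof of Theorem 4.1

### D.1 A planar profile

For $w\in\mathbb R^2$, put $\omega(w)=|w|^4/(1+|w|^4)$.

**Lemma D.1.** Let $m_1\in[e^{-4\pi},1/2]$ and $L_1\in[2,e^{4\pi}]$. There is an even function $U\in C^\infty(\mathbb R^2)$, equal to $|w|^2/2$ for $|w|\ge C$, such that
$$(m_1+c\omega)I\preceq\nabla^2U\preceq(L_1-c\omega)I,\qquad\|\nabla^2U-\operatorname{diag}(m_1,L_1)\|\le C\omega .$$

**Proof.** Let $f$ be defined by $f''(s)=s^4/(1+s^4)$ and $f(0)=f'(0)=0$. Put
$$q(w)=\frac{w_2^2(w_2^2-w_1^2)}{1+|w|^4},\qquad P(w)=w_1^2\,q(w)+C_0\big(f(w_1)-f(w_2)\big).$$
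Write $\tau=|w_1|/|w|$. Then $q=\omega(1-\tau^2)(1-2\tau^2)$, and $|\nabla^kq|\le C\omega|w|^{-k}$ for $k\le2$. Also $\tau^4\omega\le f''(w_1)\le\omega$. Therefore
$$\partial_{11}P\ge\omega\,(2-C\tau+C_0\tau^4)\ge\omega$$
if $C_0$ is a large absolute constant. Exchanging $w_1$ and $w_2$ changes the sign of $P$, so $\partial_{22}P\le-\omega$. Moreover $\|\nabla^2P\|\le C\omega$.

Let $U_0=(m_1w_1^2+L_1w_2^2)/2+aP$ for a small absolute constant $a>0$. The diagonal entries of $\nabla^2U_0-(m_1+a\omega/2)I$ are at least $a\omega/2$ and $1$. Its off-diagonal entry is $O(a\omega)$. It is therefore positive semidefinite when $a$ is small. In the same way, $\nabla^2U_0\preceq(L_1-a\omega/2)I$.

It remains to cut off. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\chi(w)=\chi_0(a'\log|w|)$ and $U=\chi U_0+(1-\chi)|w|^2/2$. Then $U=U_0$ for $|w|\le1$. For $|w|\ge1$,
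$$\nabla^2U=\chi\nabla^2U_0+(1-\chi)I+O(a').$$
In this region both $\nabla^2U_0$ and $I$ have spectrum in $[m_1+a/4,L_1-a/4]$. Taking $a'$ small completes the proof. $\square$

### D.2 The construction

Let $\eta^2=c_1\varepsilon$, where $c_1\le1$ will be fixed in Step 2. Put $\zeta(r)=r/\sqrt{1+r^2}$. The identity $\vartheta(\zeta(r))=\phi(r)$ defines the function
$$\vartheta(\zeta)=\frac1{4(1+\varepsilon)}\log\frac{L\,(m+(1-m)\zeta^2)}{m\,(L-(L-1)\zeta^2)} .$$
It is smooth on a fixed neighborhood of $[0,1]$. Extend it from $[0,1]$ to a smooth function on $\mathbb R$ with $|\vartheta'|+|\vartheta''|\le C$.

Take $U$ from Lemma D.1 with $m_1=m+C_1\eta^2$ and $L_1=L-C_1\eta^2$, where $C_1$ will be fixed in Step 1. Let $O_\theta$ be the planar rotation by $\theta$. For $y=(p,z)\in\mathbb R^2\times\mathbb R$, define
$$V(p,z)=\frac{z^2}2+\eta^{-1}U(w),\qquad w=\eta^{1/2}\,O_{-\vartheta(\eta z)}\,p .$$
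Equivalently, $V=|y|^2/2+V_1$, where $V_1=\eta^{-1}\Psi(w)$ and $\Psi=U-|w|^2/2$. The function $\Psi$ vanishes for $|w|\ge C$, and it satisfies $\|\nabla^2\Psi\|\le C$ and $|\nabla\Psi|\le C|w|$.

*Step 1: Curvature.* We have
$$|\partial_zw|\le C\eta|w|,\qquad|\partial_z^2w|\le C\eta^2|w|,\qquad\|D_pw\|=\eta^{1/2},\qquad\|\partial_zD_pw\|\le C\eta^{3/2}.$$
On the support of $\Psi$ we also have $|w|\le C\omega^{1/4}$. The chain rule gives
$$\nabla_p^2V=O_{\vartheta(\eta z)}\nabla^2U(w)\,O_{\vartheta(\eta z)}^\top,\qquad|\nabla_p\partial_zV|^2\le C\eta\sqrt\omega,\qquad\partial_z^2V=1+O(\eta).$$
For a test vector $(a,s)\in\mathbb R^2\times\mathbb R$, the mixed term of the Hessian form is at most $C\eta\sqrt\omega\,|a|^2+s^2/4$ in absolute value. Choose $C_1$ so that $C\eta\sqrt\omega\le c\omega+C_1\eta^2$, with $c$ from Lemma D.1. This is possible because the constants in that lemma do not depend on $m_1,L_1$. Then $mI\preceq\nabla^2V\preceq LI$, so the target lies in $\mathcal L_3(\varepsilon)$.

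*Step 2: The axial trajectory.* Integration by parts under the posterior gives $(1+r^2)b=rh-\mathbb E\nabla V_1$. Hence
$$\partial_r\frac{h_r}{\sqrt{1+r^2}}=-\frac{\mathbb E\nabla V_1}{(1+r^2)^{3/2}}.\tag{D.1}$$
Here $|\nabla V_1|\le C\eta^{-1/2}$ and $|\partial_zV_1|\le C$. In particular, $|T-\mathrm{id}|\le C\eta^{-1/2}$.

Start at $x_\star=(0,0,\eta^{-1})$. Since $V$ is even in $p$, the trajectory stays on the third axis. Along it the posterior has $\mathbb Ep=0$, and $B$ is block diagonal. The third coordinate of (D.1), together with the formula for $b$, gives $\mathbb Ez=\eta^{-1}\zeta(r)+O(1)$. By strong log-concavity, uniformly in $r$,
$$\mathbb E\big(\vartheta(\eta z)-\phi(r)\big)^2\le C\eta^2,\qquad\mathbb E\,\omega(w)\le\eta^2\,\mathbb E|p|^4\le C\eta^2 .$$
Use the standard basis of $\mathbb R^2$ in Definition 2. By Lemma D.1, the planar block of $A$ is $u(\vartheta)u(\vartheta)^\top+O(\omega+\eta^2)$, where $\vartheta=\vartheta(\eta z)$. Lemma 2.1(a) now gives
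$$\kappa\le\frac Lm\,\mathbb E\big[u^\top(I-A)u+v^\top Av\big]\le C\,\mathbb E\big[\sin^2(\vartheta-\phi)+\omega+\eta^2\big]\le C\eta^2 .$$
Choose $c_1$ so that $\mathcal E\le c_0\varepsilon$. By Lemmas 2.1(b) and 4.1, $DT(x_\star)$ has two negative eigenvalues at distance at least $c\sqrt\varepsilon$. Its third eigenvalue is at least $L^{-1/2}$.

*Step 3: Regularity.* In the variable $r$, the coefficient of (2.4) along $h_r(x)$ is
$$E_r(x)=r\Sigma(r,h_r(x))-\frac r{L+r^2}I,\qquad\text{and}\qquad\|E_r\|\le C(1+r)^{-3}.$$
The derivative of $\Sigma$ in $h$ is $r$ times the third central moment tensor of the posterior. Its norm is thus at most $Cr(m+r^2)^{-3/2}$. Since $\|Dh_r\|\le\sqrt{(m+r^2)/m}$, the map $E_r$ is $C$-Lipschitz. By Gronwall's inequality, $\|DT\|\le C$ and
$$\|DT(x)-DT(x')\|\le C\int_0^\infty\min\{|x-x'|,(1+r)^{-3}\}\,dr\le C|x-x'|^{1/2}.$$
Proposition 4.1 applies with $\varrho=C\varepsilon^{-1/2}$ and gives $S(p_1)\ge e^{-C/\varepsilon}$. $\square$

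## E Proof of Theorem 4.2

Let $\eta^3=c_1\varepsilon$, where $c_1\le1$ will be fixed in Step 2. Let $\theta$ range over an equally spaced grid in
$$I_\eta=\big[\sqrt{\eta/\pi},\ \sqrt{1-\eta/\pi}\,\big]$$
that contains both endpoints and has mesh between $\eta^{3/2}/2$ and $\eta^{3/2}$. With $u(\psi)=(\cos\psi,\sin\psi)$, define
$$\mu^\pm_\theta=\big(\pm R\,u(\pi\theta^2),\ \eta\theta\big),\qquad k_\theta=\big\lceil\exp\big(\eta^{-3}(1-\theta^2)\big)\big\rceil .$$
Let $\nu$ give each of $\mu_\theta^+$ and $\mu_\theta^-$ a weight proportional to $k_\theta$. There are $O(\eta^{-3/2})$ components.

*Step 1: The diameter is $2R$.* Take grid points $\theta'\le\theta$, and put $\alpha=\pi(\theta^2-\theta'^2)\in[0,\pi-2\eta]$. For any choice of signs, the squared distance between the corresponding means is at most
$$2R^2(1+|\cos\alpha|)+\eta^2(\theta-\theta')^2\le4R^2-R^2\sin^2\alpha+\eta^2(\theta-\theta')^2 .$$
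Since $\alpha\ge2\sqrt{\pi\eta}\,(\theta-\theta')$ and $\theta-\theta'\le1$, we have
$$\sin\alpha\ge\tfrac2\pi\min(\alpha,2\eta)\ge\eta(\theta-\theta').$$
As $R\ge1$, the squared distance is at most $4R^2$. So the target lies in $\mathcal G_3(\varepsilon)$.

*Step 2: The axial trajectory.* Start at $x_\star=(0,0,2\eta^{-4})$. By symmetry, the trajectory stays on the third axis, the two signs have equal posterior weight, and $B$ is block diagonal. The third coordinate of $h_r$ is $2\eta^{-4}+O(\eta)$. Hence the posterior weight of $\theta$ is proportional to
$$\exp\big(-\eta^{-3}(\theta-r)^2+O(1)\big).$$
Let $\hat r$ be the point of $I_\eta$ nearest to $r$. Every grid point satisfies
$$(\theta-r)^2-(\hat r-r)^2\ge(\theta-\hat r)^2 .$$
At the grid point nearest to $\hat r$, the left side is at most $\eta^3$. Summing a Gaussian series gives $\mathbb E(\theta-\hat r)^2\le C\eta^3$.

The planar block of $B$ is $\mathbb E\,u(\pi\theta^2)u(\pi\theta^2)^\top$. Also $|\pi\hat r^2-\phi|\le\eta$, and this difference vanishes for $\phi\in[\eta,\pi-\eta]$. Therefore
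$$\kappa(\phi)=2\,\mathbb E\sin^2(\pi\theta^2-\phi)\le C\eta^3+C\eta^2\,\mathbf 1_{\phi\notin[\eta,\pi-\eta]},$$
and $\mathcal E\le C\eta^3$. Choose $c_1$ so that $\mathcal E\le c_0\varepsilon$. By Lemma 4.1, $DT(x_\star)$ has two negative eigenvalues at distance at least $c\sqrt\varepsilon$. Its third eigenvalue is at least one.

*Step 3: Regularity.* The means are bounded by an absolute constant. The same is then true of $|T-\mathrm{id}|$, of $\|Dh_r\|$, and of the third posterior moments. By Gronwall's inequality, $DT$ is bounded and Lipschitz with absolute constants, and hence $1/2$-Hölder. Proposition 4.1 applies with $\varrho=C\varepsilon^{-4/3}$ and gives $S(p_1)\ge\exp(-C\varepsilon^{-8/3})$. $\square$

## F Proof of Theorem 5.1

By (2.2), a non-straight mixture has a crossing pair, so Theorem 3.1 applies to it.

(a) The upper bound is part of Theorem 4.2. For the lower bound, suppose there are $K$ components, and project the means onto $\operatorname{span}(e_1,e_2)$. Let $P$ be the convex hull of the projections. The polygon $P-P$ has at most $2K$ vertices, each of norm at most $2R$. Let $\psi_j$ be their polar angles.

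The width of $P$ in the direction $u(\phi)$ is at most $2R\max_j|\cos(\phi-\psi_j)|$. A variance is at most a quarter of the squared width, so
$$\kappa(\phi)\ge1-u^\top Bu\ge\min_j\sin^2(\phi-\psi_j).$$
On at least half of $[0,\pi]$, the angle $\phi$ is at distance at least $\pi/(8K)$ from every $\psi_j$ modulo $\pi$. Thus $cK^{-2}\le\mathcal E\le C\varepsilon$.

(b) Let $\pi_{\min}$ be the smallest weight. Integrating (B.4) over $[0,1]$ and using Theorem 3.1(b) gives
$$c/\varepsilon\le\mathrm{KL}(\rho_1\|\nu)\le\log(1/\pi_{\min}).$$

(c) The lower bound follows from (b). The mixture in Appendix E is an equal-weight mixture with $2\sum_\theta k_\theta\le e^{C/\varepsilon}$ components, counted with multiplicity. Separate the repeated means by a small perturbation inside their convex hull. This does not increase the diameter. The matrix $DT(x_\star)$ depends continuously on the means, so it keeps two distinct negative eigenvalues and one positive eigenvalue. Proposition 4.1, with a large enough $\varrho$, shows that the defect remains positive. $\square$
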